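# A Short Proof of the Regret Bound for the Cost-Sensitive Sampler-Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-sensitive sampler-planner uses offline contexts to design a fixed experiment for a linear contextual bandit. Its simple regret guarantee was proved by comparing the planned and observed covariance matrices through matrix concentration. We give a short proof from first principles that avoids this comparison. One scalar exponential moment, averaged over a ball, bounds the regression error directly in the planner's norm. A second, built from a determinant, bounds the planner's uncertainty. Markov's inequality is applied once to each, and no other tail bound is used. We recover the full guarantee for the unchanged algorithm, with explicit constants.

## 1 Introduction

An experiment must often be fixed before any reward is seen, and its actions may differ in price. *Resource-efficient Pure Exploration for Contextual Bandits* (Anonymous, n.d.) addresses this with the algorithm S-P_COST; see also He-Yueya et al. (2025) on the same problem. A planner simulates exploration on $M$ offline contexts, choosing actions by uncertainty per unit cost. A sampler then follows a mixture of the planned policies for $N$ rounds. Theorem 6.1 of Anonymous (n.d.) says that the resulting simple regret has the cost-free rate up to a factor $\sqrt\gamma$, where $\gamma$ bounds the ratio of costs. This is the theorem we reprove. We do not treat that paper's separate result on a Bayesian algorithm.

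The difficulty is that the planner reduces uncertainty on one dataset, while the estimate is fitted to another. The existing proof compares the two covariance matrices in every direction, and handles the reward noise separately. However, the regret depends on only one direction, the estimation error. We put both datasets and the noise into a single quadratic function. Along the estimation error, the normal equations of ridge regression eliminate the noise and the online covariance together.

This note contributes:

- A complete proof of the guarantee that imports no concentration inequality, confidence set, elliptical potential lemma or count of policy switches.
- An explicit bound for all sample sizes, all positive regularization levels and context-dependent features.

## 2 Related Work

**Static exploration in linear contextual bandits.** The closest analysis is that of Zanette et al. (2021), whose Lemmas 3 and 4 supply the main step in Anonymous (n.d.). In full, that proof has five ingredients:

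1. two matrix concentration bounds, linking the offline and online covariances through a population matrix;
2. a bound on the number of policy switches;
3. a least-squares confidence bound;
4. a reverse Bernstein inequality for martingales;
5. the elliptical potential lemma.

Our Lemma A.2 replaces the first three, and Lemma A.1 replaces the last two. We retain the averaging of uncertainty over rounds from Zanette et al. (2021) and the cost comparison from Anonymous (n.d.). The determinant calculations go back at least to Abbasi-Yadkori et al. (2011).

**Other ways to compare the datasets.** The shortest route we know through published tools uses the matrix Chernoff bounds for adapted sequences of Tropp (2011). This removes the second ingredient, but keeps the other four and rests on Lieb's concavity theorem. Zhang et al. (2021) and Brunskill et al. (2026) also use matrix concentration, for different design algorithms. Pacchiano et al. (2023) treat general function classes with bounded noise, using a different planner and an optimistic output policy. Like us, they measure error on the planner's data. They do so by combining a least-squares bound with a separate comparison of the two data norms.

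**Mixtures and PAC-Bayesian smoothing.** Integrating an exponential inequality over its parameter is the method of mixtures (Robbins & Siegmund, 1970; Abbasi-Yadkori et al., 2011). Audibert & Catoni (2010) and Oliveira (2013) use such smoothing for random quadratic forms. Lower bounding an average by restricting to a small copy of the domain appears in Blum & Kalai (1999). Closest to our averaging step, Ziemann (2024) uses uniform measures on nested ellipsoids, with a rescaled center, to prove a self-normalized Bernstein inequality. We claim no novelty for this device. Our addition is an exponent that includes the offline design, so that one application covers both the noise and the change of dataset.

## 3 Setting

All contexts are drawn independently from $\mu$. Each action $a\in\mathcal A_s$ has a known feature $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ and a known cost $c(s,a)>0$. Costs satisfy $c(s,a)\le\gamma\,c(s,a')$ for all $s$ and all $a,a'\in\mathcal A_s$.

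The observed reward is $\phi(s,a)^\top\theta^\star+\eta$, where $\|\theta^\star\|\le1$. The noise is 1-sub-Gaussian: conditionally on everything drawn before it, $\mathbb E e^{t\eta}\le e^{t^2/2}$ for all real $t$. A policy has value $V(\pi)=\mathbb E_s\,\phi(s,\pi(s))^\top\theta^\star$, and $\pi^\star$ is greedy for $\theta^\star$. Maxima over actions are assumed to be attained, with ties broken by a fixed measurable rule.

**Notation.** We write $\|v\|_A^2=v^\top Av$. The symbol $\mathbb E_s$ averages over a fresh context with all data held fixed. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $d$, $N$ and $1/\delta$. As in Anonymous (n.d.),
$$\beta_\delta=\Big(\sqrt{2\log(2|\mathcal A|/\delta)}\wedge\sqrt{8d\log(6/\delta)}\Big)+\sqrt\lambda .$$

## 4 Algorithm

We recall S-P_COST with update weight $\alpha=1$, the value in the theorem.

**Planner.** The input is $\lambda>0$ and contexts $s_1,\dots,s_M$. Start from $W_1=\Sigma_1=\lambda I$. In round $m$, set
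$$\pi_m(s)=\operatorname*{argmax}_{a\in\mathcal A_s}\frac{\|\phi(s,a)\|^2_{W_m^{-1}}}{c(s,a)},\qquad x_m=\phi(s_m,\pi_m(s_m)),\qquad \Sigma_{m+1}=\Sigma_m+x_mx_m^\top .$$
Then set $W_{m+1}=\Sigma_{m+1}$ if $\det\Sigma_{m+1}>2\det W_m$, and $W_{m+1}=W_m$ otherwise. Both $W_m$ and $\pi_m$ are determined by $s_1,\dots,s_{m-1}$.

**Sampler.** In each round $n=1,\dots,N$, receive a new context and play $\pi_m$ for an independent uniform index $m\in[M]$. Record the chosen feature $z_n$ and the reward $r_n=z_n^\top\theta^\star+\eta_n$. The output $\hat\pi$ is greedy for
$$\hat\theta=\Big(\lambda I+\sum_n z_nz_n^\top\Big)^{-1}\sum_n r_nz_n .$$

## 5 Theoretical Guarantees

For $\delta\in(0,1)$, define
$$L=\frac d2\log(4N)+\log\frac3\delta,\qquad \kappa=1+\frac{2L}{\lambda},\qquad D=1+d\log\Big(1+\frac M\lambda\Big).$$

**Theorem 5.1 (Simple regret of S-P_COST).** *For all $M,N\ge1$ and $\lambda>0$, with probability at least $1-\delta$,*
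$$V(\pi^\star)-V(\hat\pi)\le 17\,\kappa^2\sqrt{\frac{\lambda\gamma D}{\min\{M,N\}}}. \tag{1}$$
*In particular, if $M=\Theta(N)$ and $\lambda=\widetilde\Omega(d)$, then*
$$V(\pi^\star)-V(\hat\pi)\le\widetilde O\left(\beta_\delta\sqrt{\frac{\gamma d\log(\lambda+N)}{N}}\right). \tag{2}$$

Statement (2) is Theorem 6.1 of Anonymous (n.d.). It follows from (1) because its hypotheses give $\kappa=\widetilde O(1)$ and $D=\widetilde O(d\log(\lambda+N))$, while $\sqrt\lambda\le\beta_\delta$ for either branch of the minimum.

If moreover $\lambda\ge L$, then $\kappa\le3$ and (2) holds with $O$ in place of $\widetilde O$. For comparison, the original proof requires $\lambda=\Omega\big(K\log(dNK/(\lambda\delta))\big)$, where $K=O\big(d\log(1+M/(d\lambda))\big)$ counts policy switches. Appendix A contains the whole proof of (1).

## 6 Discussion and Conclusion

The guarantee for S-P_COST follows from two scalar expectations. Averaging over a $d$-dimensional ball costs about $d\log N$ in the exponent, and the regularization assumed in the theorem absorbs this cost. For $\lambda\ll d$, bound (1) remains valid but deteriorates through $\kappa$. It therefore does not replace the separate results of Zanette et al. (2021) for small $\lambda$ and $\alpha<1$. Like the original theorem, it bounds regret in terms of the number of samples, and leaves open how much total cost is saved.

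## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Resource-efficient pure exploration for contextual bandits. Manuscript, n.d.

J.-Y. Audibert and O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072, 2010.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. *AISTATS*, 2026. arXiv:2605.24803.

J. He-Yueya, J. Lee, M. Jörke, and E. Brunskill. Cost-aware near-optimal policy learning. *AAAI*, 2025.

R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

A. Pacchiano, J. N. Lee, and E. Brunskill. Experiment planning with function approximation. *NeurIPS*, 2023. arXiv:2401.05193.

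H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1970.

J. A. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Technical Report 2011-01, 2011.

A. Zanette, K. Dong, J. N. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021. arXiv:2107.09912.

Z. Zhang, X. Ji, and Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.

I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

## A Proofs of Theoretical Results

Write
$$H=\sum_m x_mx_m^\top,\quad \Sigma=\lambda I+H,\quad G=\sum_n z_nz_n^\top,\quad \xi=\sum_n\eta_nz_n,\quad \rho=\min\{1,N/M\}.$$
For $y\in[0,1]$, convexity and a check at the endpoints give
$$\frac1{1+y/2}\le1-\frac y3,\qquad e^{-y}\le1-\frac y2,\qquad e^{y/3}\le1+\frac y2. \tag{3}$$

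### A.1 Uncertainty of the Planner

**Lemma A.1.** *With probability at least $1-\delta/2$,*
$$\mathbb E_s\max_a\|\phi(s,a)\|_{\Sigma^{-1}}^2\le\frac{3\kappa\gamma D}{M}.$$

*Proof.* Let $b_m(s)=\|\phi(s,\pi_m(s))\|^2_{W_m^{-1}}\in[0,1/\lambda]$ and $q_m=\mathbb E_sb_m(s)$. Since $\Sigma\succeq W_m$, the definition of $\pi_m$ gives, for every $s$, $a$ and $m$,
$$\|\phi(s,a)\|_{\Sigma^{-1}}^2\le\frac{c(s,a)}{c(s,\pi_m(s))}\,b_m(s)\le\gamma\,b_m(s).$$
It therefore suffices to show that $\sum_mq_m\le3\kappa D$.

The eigenvalues of $W_m^{-1/2}\Sigma_mW_m^{-1/2}$ are at least 1 and have product at most 2, so $\Sigma_m\preceq2W_m$. The rank-one determinant formula, Bernoulli's inequality and (3) now give
$$\Big(\frac{\det\Sigma_m}{\det\Sigma_{m+1}}\Big)^{1+\lambda}=\big(1+\|x_m\|^2_{\Sigma_m^{-1}}\big)^{-(1+\lambda)}\le\frac1{1+\lambda b_m(s_m)/2}\le1-\frac{\lambda b_m(s_m)}3 .$$
Given $s_1,\dots,s_{m-1}$, the right side has mean at most $e^{-\lambda q_m/3}$. By successive conditioning,
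$$\mathbb E\Big[e^{\lambda\sum_mq_m/3}\Big(\frac{\det\Sigma_1}{\det\Sigma}\Big)^{1+\lambda}\Big]\le1 .$$
Since $\det\Sigma/\det\Sigma_1\le(1+M/\lambda)^d$, Markov's inequality shows that, with probability at least $1-\delta/2$,
$$\frac\lambda3\sum_mq_m\le(1+\lambda)\,d\log\Big(1+\frac M\lambda\Big)+\log\frac2\delta\le(\lambda+2L)D=\lambda\kappa D. \qquad\square$$

### A.2 Regression Error in the Planner's Norm

**Lemma A.2.** *With probability at least $1-\delta/2$,*
$$\|\hat\theta-\theta^\star\|^2_\Sigma\le\frac{24\lambda\kappa^3}{\rho}.$$

*Proof.* Consider the random quadratic function
$$F(v)=\xi^\top v-\tfrac32\|v\|_G^2+\tfrac\rho3\|v\|_H^2 .$$

*Step 1: a fixed vector.* Fix $\|v\|\le1$. Put $p_m=\mathbb E_s(v^\top\phi(s,\pi_m(s)))^2$ and $\bar p=\frac1M\sum_mp_m$. Let $\mathbb E_n$ condition on the offline contexts and the online rounds before $n$. The sampler draws its index uniformly, so $\mathbb E_n(v^\top z_n)^2=\bar p$. Integrating out the noise and then using (3),
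$$\mathbb E_n\,e^{\eta_nv^\top z_n-\frac32(v^\top z_n)^2}\le\mathbb E_n\,e^{-(v^\top z_n)^2}\le e^{-\bar p/2}.$$
Apply this to all $N$ rounds. Since $N\bar p\ge\rho\sum_mp_m$,
$$\mathbb E\,e^{F(v)}\le\mathbb E\prod_{m=1}^Me^{\rho(v^\top x_m)^2/3-\rho p_m/2}\le1 .$$
The last inequality holds because, by (3), the $m$th factor has mean at most $(1+\rho p_m/2)e^{-\rho p_m/2}\le1$ given $s_1,\dots,s_{m-1}$.

*Step 2: averaging over a ball.* Let $Z$ be the average of $e^{F}$ over the unit ball. Step 1 gives $\mathbb EZ\le1$, so $Z\le2/\delta$ with probability at least $1-\delta/2$. The rest of the proof is deterministic on this event.

Let $\|u\|\le1/2$, and let $w$ be uniform in the centered ball of radius $\varepsilon=1/(2\sqrt N)$. Terms linear in $w$ have mean zero, and $G\preceq NI$, so
$$\mathbb E_wF(u+w)\ge F(u)-\tfrac32N\varepsilon^2=F(u)-\tfrac38 .$$
The ball of radius $\varepsilon$ around $u$ lies inside the unit ball and occupies a fraction $\varepsilon^d$ of its volume. By Jensen's inequality,
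$$2/\delta\ge Z\ge\varepsilon^d\,\mathbb E_we^{F(u+w)}\ge\varepsilon^de^{F(u)-3/8}.$$
As $2e^{3/8}<3$, we conclude that
$$F(u)\le L\qquad\text{for all }\|u\|\le1/2. \tag{4}$$

*Step 3: the normal equations.* Put $\Delta=\hat\theta-\theta^\star$, $R=1+\|\Delta\|$ and $t=1/(2R)$. Then $t\le1/2$ and $\|t\Delta\|\le1/2$. The definition of $\hat\theta$ says that $\xi=G\Delta+\lambda\hat\theta$, so (4) gives
$$L\ge F(t\Delta)=\big(t-\tfrac32t^2\big)\|\Delta\|_G^2+t\lambda\,\Delta^\top\hat\theta+\tfrac\rho3t^2\|\Delta\|_H^2 .$$
The first term on the right is nonnegative. For the second,
$$2\Delta^\top\hat\theta=\|\Delta\|^2+\|\hat\theta\|^2-\|\theta^\star\|^2\ge\|\Delta\|^2-1=R(R-2).$$
Substituting and rearranging,
$$\frac{\lambda R}4+\frac{\rho\|\Delta\|_H^2}{12R^2}\le L+\frac\lambda2=\frac{\lambda\kappa}2 .$$
The first summand alone shows that $R\le2\kappa$. That summand is also at least $\rho\lambda\|\Delta\|^2/(12R^2)$, because $\rho\le1\le R$ and $\|\Delta\|\le R$. Since $\Sigma=\lambda I+H$, it follows that
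$$\rho\|\Delta\|_\Sigma^2\le6\lambda\kappa R^2\le24\lambda\kappa^3. \qquad\square$$

### A.3 Simple Regret

*Proof of Theorem 5.1.* Because $\hat\pi$ is greedy for $\hat\theta$, its regret in context $s$ is at most
$$\big(\phi(s,\pi^\star(s))-\phi(s,\hat\pi(s))\big)^\top(\theta^\star-\hat\theta)\le2\|\hat\theta-\theta^\star\|_\Sigma\max_a\|\phi(s,a)\|_{\Sigma^{-1}} .$$
With probability at least $1-\delta$, both lemmas hold. Averaging over $s$, and using Jensen's inequality and $\rho M=\min\{M,N\}$, we obtain
$$V(\pi^\star)-V(\hat\pi)\le2\sqrt{\frac{24\lambda\kappa^3}{\rho}\cdot\frac{3\kappa\gamma D}{M}}\le17\,\kappa^2\sqrt{\frac{\lambda\gamma D}{\min\{M,N\}}}. \qquad\square$$
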